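\documentclass[11pt]{llncs}
\usepackage{amsmath,amssymb,a4wide,times}

\def\OPT{\mathrm{OPT}}
\def\OSRC{\text{OnlSumRad}}
\def\MS{\text{Merge-SumRad}}
\def\SP{\text{Split-SumRad}}
\def\price{\mathrm{price}}

\title{Online Sum-Radii Clustering with Bounded Merge Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle
\pagestyle{plain}

\begin{abstract}
In Online Sum-Radii Clustering, a sequence of $n$ demand points is partitioned online into clusters, each of which costs a fixed amount plus its radius. Fotakis and Koutris proved that the deterministic competitive ratio is $\Theta(\log n)$ if clusters never merge. We determine how far merging improves this bound. An algorithm has \emph{merge depth} $t$ if it may merge clusters, never splits them, and moves no demand more than $t$ times. It must be competitive after every arrival.
We prove that for every $t\geq1$, the deterministic competitive ratio with merge depth $t$ is $\Theta(\alpha_t(n)^2)$, where $\alpha_1=\log^*,\alpha_2,\ldots$ is the inverse Ackermann hierarchy. The lower bound holds on the Euclidean plane, the upper bound holds in every metric space, and the constants do not depend on $t$. Thus, one merge per demand gives a ratio of $\Theta((\log^*n)^2)$, and a constant ratio is attainable with merge depth $\alpha(n)$, but not with merge depth $\alpha(n)-3$.
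In contrast, if clusters may be split, one move per demand suffices for a constant deterministic ratio on the plane.
\end{abstract}

\section{Introduction}

In Sum-Radii Clustering, we cover a set of demand points by clusters, and pay an opening cost plus the radius for each cluster. When the demands arrive over time, the quality of the solution depends on which decisions the algorithm may revise. In the \emph{online} model, a demand stays in its first cluster forever. In the \emph{incremental} model of \cite{CCFM}, the algorithm may merge clusters as often as it likes, but may not split them.

Every merge changes the cluster of some demands. If the clusters are base stations, the users of a closed station must be handed over to another one. If they are groups of documents, the documents must be relabeled. It is therefore natural to limit the number of times that this happens to any one demand. We call this number the \emph{merge depth}. The online model has depth $0$, and the incremental model has unbounded depth. In this work, we determine the deterministic competitive ratio for all depths in between.

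\subsection{Previous Work}

Charikar and Panigrahy \cite{CP} gave a primal-dual $3$-approximation for offline Sum-Radii Clustering. For the version with $k$ clusters and no opening cost, they gave an $O(1)$-competitive incremental algorithm that uses $O(k)$ clusters. This guarantee places no limit on the merge depth.

Csirik et al.\ \cite{CEIL} obtained constant competitive ratios for online clustering with opening and diameter costs on the line. Fotakis and Koutris \cite{FK} studied Online Sum-Radii Clustering ($\OSRC$) in general metric spaces. They showed that its deterministic ratio is $\Theta(\log n)$, and that the lower bound holds on the plane, even if clusters may grow. For randomized algorithms, they derived a lower bound of $\Omega(\log\log n)$ from the Parking Permit problem \cite{Mey}.

If demands can be reassigned freely, a constant approximation can be maintained with logarithmic update time in metrics of bounded doubling dimension \cite{HLM}. We are not aware of earlier bounds for Sum-Radii Clustering with a limited, positive number of moves per demand.

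\subsection{Contribution}

Our main result, in Section~\ref{sec:lower}, is that every deterministic algorithm of merge depth $t\geq1$ has a competitive ratio of $\Omega(\alpha_t(n)^2)$ on the Euclidean plane. Hence, no constant merge depth gives a constant ratio. In Section~\ref{sec:upper}, we match this bound in general metric spaces. The resulting tradeoff is as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}\setlength{\tabcolsep}{7pt}
\begin{tabular}{l|ccccc}
Merge depth & $0$ & $1$ & $t\geq1$ & $\alpha(n)-3$ & $\alpha(n)$\\\hline
Deterministic ratio & $\Theta(\log n)$ \cite{FK} & $\Theta((\log^*n)^2)$ & $\Theta(\alpha_t(n)^2)$ & $\omega(1)$ & $\Theta(1)$
\end{tabular}
\end{center}

\noindent The square is a new feature of the problem with merges: although $\alpha_0(n)=\Theta(\log n)$, there is no square at depth $0$.

In Section~\ref{sec:split}, we show that the lower bound depends on the ban on splitting. If the demands of a cluster can be sent to different clusters, there is a deterministic $O(1)$-competitive algorithm for the plane that moves each demand at most once.

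All our results concern deterministic algorithms and the maximum, rather than the average, number of moves per demand. The proofs are self-contained.

\subsection{Other Related Work}

Limited recourse is known to remove the logarithmic lower bound for Online Steiner Tree \cite{GGK}. In clustering, recourse has been measured by the number of center changes \cite{LV} and by the distance traveled by the centers \cite{CHM}. Tradeoffs for merging go back to the dynamization schemes of Bentley and Saxe \cite{BS}. Mathieu et al.\ \cite{MRYY} analyzed such schemes competitively, for a different objective, and gave an $O(\log^*n)$-competitive merge policy.

We borrow several ideas. The use of a planar copy of a tree that branches faster than its distances shrink is from \cite{FK}, as is the dual solution behind our algorithms. The counting in Lemma~\ref{lem:return} is in the spirit of \cite{BS}. Our recursions on $t$ follow the pattern of the inverse Ackermann tradeoffs for range queries \cite{Yao,AS}. Graded density thresholds come from list labeling \cite{IKR}, where a square also appears in the optimal bound \cite{BKS}. Finally, the adversary selects its scales by a standard energy-increment argument.

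\section{Notation, Problem Definition, and Preliminaries}

We let $C(p,r)$ be the closed ball with center $p$ and radius $r$ in a metric space $M$, which is known to the algorithm. By scaling, the opening cost is $1$. We write $g^{(i)}$ for the $i$-fold iterate of a function $g$.

\smallskip\noindent{\bf Merge Depth.}
A \emph{cluster} is a set of demands. Its cost is $1$ plus the radius of the smallest ball containing it. In each \emph{step}, a demand arrives, the algorithm puts it in a new or an existing cluster, and it may perform any number of merges. In a merge, a cluster $C$ is \emph{absorbed} by a cluster $C'$: all demands of $C$ \emph{move} to $C'$, and $C$ disappears and is no longer paid for. The demands of $C'$ do not move. An algorithm has \emph{merge depth} $t$ if no demand moves more than $t$ times.

Depth $0$ is the Flexible-Cluster version of $\OSRC$ in \cite{FK}. The algorithm of Section~\ref{sec:upper} obeys stricter rules. Each of its clusters is a ball fixed at opening time, and can only be absorbed by a ball that contains it.

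\smallskip\noindent{\bf Competitive Ratio.}
An algorithm is $\kappa$-competitive for $n$ demands if, after each of the first $n$ steps of any sequence, its current clusters cost at most $\kappa$ times the optimal cost $\OPT$ for the demands seen so far.

\smallskip\noindent{\bf The Ackermann Hierarchy.}
For integers $x,t\geq1$, let $A_0(x)=2^x$ and $A_t(x)=A_{t-1}^{(x)}(1)$. Each $A_t$ is strictly increasing, its values are powers of $2$, $A_t(x)\geq2^x$, and $A_t(2)=4$. We let
\[ \alpha_t(n)=\min\{x\geq1:A_t(x)\geq n\}\qquad\text{and}\qquad\alpha(n)=\min\{t\geq0:A_t(3)\geq n\}. \]
In particular, $\alpha_1(n)=\log^*n$ for $n\geq2$.

\section{A Lower Bound for Bounded Merge Depth on the Plane}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all integers $t\geq1$ and $h\geq6$, no deterministic algorithm of merge depth $t$ is $(h^2/108)$-competitive for $A_t(6h)$ demands on the Euclidean plane. Hence, the competitive ratio for $n$ demands is $\Omega(\alpha_t(n)^2)$, with a constant independent of $t$.
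\end{theorem}

Let $R=h^2/6$. Throughout this section, we assume for contradiction that such an algorithm, of ratio $R/18$, exists.

The two factors of $h$ have different sources. First, the adversary forces $h$ layers of clusters that can never be absorbed (Lemma~\ref{lem:good}). Second, it keeps returning to the same regions at larger scales, so that old demands make many new clusters expensive. As a result, the average layer costs $\Omega(h)\,\OPT$ (Lemma~\ref{lem:energy}).

\subsection{The Tree and the Algorithm's Clusters}

We use a $4$-ary tree of height $H$, where $H$ is fixed below. A node at level $\ell$ is a square of side $3^\ell$, and for $\ell\geq1$, its children are its four corner squares of side $3^{\ell-1}$. The \emph{weight} of a level-$\ell$ node $v$ is $|v|=3^{\ell-H}$. Demands are placed at the centers of distinct leaves. In the Appendix, we verify that $4^H\leq A_t(6h)$, so the algorithm's guarantee applies at all times.

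The \emph{skeleton} consists of the root and, recursively, of the first three children of each skeleton node. We identify the skeleton nodes with the triadic subintervals of $[0,1)$, so that weight equals length. The weight of a set of skeleton nodes is then the integral, over $z\in[0,1)$, of the number of its members that contain $z$.

We observe the algorithm between steps. The \emph{top} of a cluster is the lowest common ancestor of its demands. Its \emph{rank} is the largest number of moves made by one of its demands. We use the following terms.
\begin{itemize}
\item A node is \emph{marked} if it is the current or a former top of a cluster that has not been absorbed.
\item A node is \emph{$r$-covered} if it or one of its ancestors is the top of a cluster of rank at least $r$. Such a node remains $r$-covered. \emph{Covered} means $0$-covered.
\item A node becomes an \emph{$r$-pivot} when it is $r$-covered and none of its proper ancestors is. It keeps this name from then on.
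\end{itemize}

\begin{lemma}\label{lem:marks}
(i) If all demands lie in the subtrees of some nodes of total weight $W$, the marked nodes weigh at most $RW$. In particular, they always weigh at most $R$.
(ii) An $r$-pivot is marked as long as it is not $(r+1)$-covered. In particular, a $t$-pivot stays marked forever.
\end{lemma}

\begin{proof}
Distinct children of a level-$\ell$ node are at distance at least $3^{\ell-1}$. So a cluster with top $v$ costs at least $3^H|v|/6$, and this also holds if $v$ is a leaf. Its current and former tops lie on a path ending at $v$, and weigh at most $3|v|/2$. Thus, the marked weight is at most $9\cdot3^{-H}$ times the algorithm's cost. Since $\OPT\leq2\cdot3^HW$, we obtain (i).

When $v$ becomes an $r$-pivot, it is the top of a cluster $C$ of rank at least $r$, and it is marked until $C$ is absorbed. After that, all demands of $C$ belong to one cluster of rank at least $r+1$, whose top is $v$ or an ancestor of $v$. \qed
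\end{proof}

\subsection{The Demand Sequence}

\noindent{\bf Parameters.}
Let $N_0=3^h\geq100R$ and $N_{k+1}=N_k^{5t+11}$. Define
\[ g_0(d)=d+2\qquad\text{and}\qquad g_r(d)=g_{r-1}^{(N_{d+2})}(d+1)\quad\text{for }r\geq1. \]
Let $e_0=h+5t+11$, $e_{i+1}=g_t(e_i)$, and $D=e_h$. Let $P_k=N_k^{5t+10}$ and $Q=N_D^6$. Let $\sigma_0=0$, and define $\sigma_k$ by $3^{\sigma_k}=N_{k-1}^2$ for $k\geq1$. Finally, let
\[ \Lambda_D=\sigma_D+N_D^3,\qquad\Lambda_k=\sigma_k+P_kQ\Lambda_{k+1}\quad\text{for }k<D,\qquad H=\Lambda_0. \]

\noindent{\bf The Adversary.}
The adversary maintains a set $F\subseteq[0,1)$, initially empty, whose measure will bound the optimal cost. Let $\rho_j(z)$ be the density of the current $F$ in the level-$j$ skeleton node containing $z$.

The demands are generated by recursive \emph{calls}. A call $c$ has a \emph{generation} $k\leq D$, a level $\ell=\ell(c)$, and an \emph{input}, which is a set of level-$\ell$ skeleton nodes that are uncovered when $c$ starts. The \emph{range} of $c$ is the interval of levels $(\ell-\Lambda_k,\ell]$, and its \emph{working levels} are $(\ell-\Lambda_k,\ell-\sigma_k]$. Its \emph{area} $Z(c)$ is the union of the leftmost level-$(\ell-\sigma_k)$ skeleton descendants of the input nodes. So the area takes a $3^{-\sigma_k}$ fraction of each input node. The first call has generation $0$, and its input is the root.

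If $k=D$, the call considers each skeleton node $v\subseteq Z(c)$ at a working level. It places demands at uncovered leaves in the subtree of the fourth child of $v$, one at a time, until no such leaf is left. Having done so for all $v$, it adds its input nodes to $F$ and returns.

If $k<D$, the working levels are divided into $P_k$ consecutive \emph{slots}, and each slot into $Q$ \emph{blocks} of $\Lambda_{k+1}$ consecutive levels. For each slot, from the lowest to the highest, the call does the following.
\begin{enumerate}
\item It selects a block $(\ell'-\Lambda_{k+1},\ell']$ of the slot such that
\begin{equation}\label{eq:flat}
\|\rho_j-\rho_{\ell'}\|_1\leq N_D^{-3}\qquad\text{for every level $j$ of the block.}
\end{equation}
\item Let $X$ be the set of uncovered level-$\ell'$ skeleton nodes in $Z(c)$. If $X$ weighs at most $N_k^{-2}$, the call returns. Otherwise, it makes a subcall of generation $k+1$ with level $\ell'$ and input $X$.
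\end{enumerate}
A block satisfying (\ref{eq:flat}) exists. Indeed, the differences $\rho_j-\rho_{j+1}$ are orthogonal in $L^2[0,1)$, and their squared norms sum to at most $1$. Within some block they sum to at most $1/Q$, and the $L^1$ norm is at most the $L^2$ norm.

There are at most $N_k$ calls of generation $k$. The range of a subcall lies in the range of its parent. Of two calls neither of which descends from the other, the later one has its entire range above that of the earlier one. We next show that no call runs out of slots.

\begin{lemma}\label{lem:return}
Every call $c$ returns. If $c$ has generation $k$, then at its return, there is a working level $\lambda$, above the levels of all its subcalls, such that the uncovered level-$\lambda$ skeleton nodes in $Z(c)$ weigh at most $N_k^{-2}$.
\end{lemma}

\begin{proof}
We use downward induction on $k$. For $k=D$, let $\lambda$ be the lowest working level. If the claim fails, the uncovered skeleton nodes in $Z(c)$ weigh more than $N_D^{-2}$ at each of the $N_D^3$ working levels. For each such node $v$, all leaves in the subtree of its fourth child are covered by marked nodes of that subtree. These marked nodes weigh at least $|v|/3$, because the four children of a node together weigh more than the node. The subtrees are disjoint, so the marked weight exceeds $N_D/3>R$. This contradicts Lemma~\ref{lem:marks}.

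For $k<D$, it suffices to show that $c$ cannot make $P_k$ subcalls. For $z\in[0,1)$, let $s_r(z)$ be the current number of $r$-pivots that contain $z$ and are not $(r+1)$-covered. Let $s(z)=(s_t(z),\ldots,s_0(z))$. By Lemma~\ref{lem:marks}(ii), no entry exceeds the number of marked nodes containing $z$.

Suppose that in some step, the set of $r$-covered nodes containing $z$ grows, and take the largest such $r$. Then $s_{r'}(z)$ is unchanged for $r'>r$. Moreover, $s_r(z)$ increases, since no pivot leaves the count and the highest $r$-covered node containing $z$ enters it. So $s(z)$ increases lexicographically in such steps, and it is unchanged in all other steps.

Let $\eta=N_k^{-4}/2$. The area of the $p$-th subcall has measure more than $2\eta$. By induction, it has a subset $G_p$ of measure at least $2\eta-N_{k+1}^{-2}\geq\eta$ such that, when the subcall returns, each point of $G_p$ lies in a covered node whose level is in the subcall's range. Let $z\in G_p\cap G_{p'}\cap G_{p''}$, with $p<p'<p''$. The input node of subcall $p$ that contains $z$ is uncovered when subcall $p$ starts, and is covered when subcall $p'$ returns. So $s(z)$ differs at the starts of subcalls $p$ and $p''$. Hence, each value of $s(z)$ occurs at the start of at most two subcalls $p$ with $z\in G_p$.

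Let $B=2R/\eta$, so that $B+1\leq N_k^5$. At any time, the points lying in more than $B$ marked nodes have measure at most $\eta/2$. We integrate over $z$ the number of subcalls $p$ such that $z\in G_p$ and all entries of $s(z)$ are at most $B$ at the start of $p$. If there are $P$ subcalls, we get $P\eta/2\leq2(B+1)^{t+1}$. Therefore, $P\leq8N_k^{5t+9}<P_k$. \qed
\end{proof}

Let $\mu$ be the final measure of $F$. Every demand lies below an input node of generation $D$, and the maximal such nodes weigh $\mu$. Applying Lemma~\ref{lem:marks}(i), and Lemma~\ref{lem:return} to the first call, we obtain that
\begin{equation}\label{eq:mu}
1/2\;\leq\;\text{final weight of the marked nodes}\;\leq\;R\mu.
\end{equation}

\subsection{Forcing Clusters of High Rank}

Let $c$ be a call of generation $d$, and let $r\geq0$ satisfy $g_r(d)\leq D$. We let $U_r(c)$ be the union of the input nodes of all descendants of $c$ of generation $g_r(d)$. For $z\in U_r(c)$, let $c[z]$ be the last of these descendants whose input contains $z$. It is also the one with the highest level. We say that $z$ is \emph{$r$-good} for $c$ if, by the time $c$ returns, $z$ lies in an $r$-pivot with level in $[\ell(c[z]),\ell(c))$.

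\begin{lemma}\label{lem:good}
Let $0\leq r\leq t$ and $g_r(d)\leq D$. The measure of the points of $U_r(c)$ that are not $r$-good for $c$, summed over all calls $c$ of generation $d$, is at most $3/N_d$.
\end{lemma}

\begin{proof}
We use induction on $r$. We discard at most three sets of pairs $(c,z)$, each of total measure at most $1/N_d$, and show that the remaining pairs are good. Given $(c,z)$, let $x$ be the input node of $c$ containing $z$, and let $c'$ be the subcall of $c$ from which $c[z]$ descends. Since $g_r(d)\geq d+2$, we have $z\in Z(c')$.

We first discard $(c,z)$ if $x$ is covered when $c'$ returns. The node $x$ is uncovered when $c'$ starts, because it contains an input node of $c'$. So, for each $x$, only one subcall $c'$ is affected, and $Z(c')\cap x$ has measure at most $|x|/N_d^2$. There are at most $N_d$ calls $c$, each with an input of weight at most $1$. Hence, the discarded measure is at most $1/N_d$.

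For a remaining pair, it suffices to find an $r$-covered node containing $z$, at level at least $\ell(c[z])$, at the time $c'$ returns. Then the highest $r$-covered node containing $z$ is an $r$-pivot, and it lies strictly below $x$.

For $r=0$, the call $c[z]$ is a subcall of $c'$. Lemma~\ref{lem:return} provides the required node, except on a set of measure at most $N_{d+1}^{-2}$ for each $c'$. These sets have total measure at most $1/N_{d+1}$.

For $r\geq1$, let $m=N_{d+2}$, $d_0=d+1$, and $d_{i+1}=g_{r-1}(d_i)$, so that $d_m=g_r(d)$. Let $c_i$ be the ancestor of $c[z]$ of generation $d_i$. Thus $c_0=c'$, $c_m=c[z]$, and $z\in U_{r-1}(c_i)$ for all $i<m$. We discard $(c,z)$ if $z$ is not $(r-1)$-good for some $c_i$ with $i<m$. By induction, this has total measure at most $\sum_i3/N_{d_i}\leq1/N_d$.

For a remaining pair, when $c'$ returns, $z$ lies in $m$ distinct $(r-1)$-pivots, one with level in each interval $[\ell(c_{i+1}),\ell(c_i))$. We discard the pair if all of them are marked at that time. By Lemma~\ref{lem:marks}(i), this has measure at most $R/m$ for each $c'$, and at most $N_{d+1}R/m\leq1/N_d$ in total. Otherwise, one of these pivots is $r$-covered, by Lemma~\ref{lem:marks}(ii), as required. \qed
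\end{proof}

\subsection{The Total Weight of the Layers}

For $0\leq i<h$, let $V_i$ be the sum of the measures of $U_t(c)$ over all calls $c$ of generation $e_i$. It is clear that $V_i\geq\mu$. The next lemma gains another factor of $h$.

\begin{lemma}\label{lem:energy}
$\sum_{i=0}^{h-1}V_i\geq h^2\mu/5$.
\end{lemma}

\begin{proof}
For an input node $x$ of a call, let $a_x$ and $b_x$ be the densities of $F$ in $x$ when the call starts and when it returns, and let $m_x=|x|(b_x-a_x)$. In each generation, the values $m_x$ sum to $\mu$. Summing over the input nodes of generation $e_i$, we define
\[ E_i=\sum_x|x|(b_x^2-a_x^2)=\sum_x\Big(2a_xm_x+\frac{m_x^2}{|x|}\Big). \]
Since $E_i=\sum_xm_x(a_x+b_x)$, we have $0\leq E_i\leq2\mu$.

Fix $i<h$ and an input node $x$ of a call $c$ of generation $e_i$. Let $Y_x$ consist of the input nodes $y\subseteq x$ of the descendants of $c$ of generation $e_{i+1}$, and let $u_x$ be the measure of their union. Then $\sum_xu_x=V_i$. Moreover, $u_x\leq|x|/3$, because these nodes lie in $Z(c)$. If $Y_x$ is empty, then $m_x=0$ and we ignore $x$.

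Let $F_0$ be the set $F$ when $c$ starts. For $y\in Y_x$, let $a_y^0$ be the density of $F_0$ in $y$. Let $\phi_y$ and $\psi_y$ be the measures of $(F\setminus F_0)\cap y$ when the call of $y$ starts and when it returns. Then
\[ |y|(b_y^2-a_y^2)=2a_y^0m_y+\frac{\psi_y^2-\phi_y^2}{|y|}\,. \]
Later calls of a generation have higher levels. Hence $\phi_y=\sum_{y'}\psi_{y'}$, where $y'$ ranges over the maximal members of $Y_x$ strictly inside $y$. By the Cauchy--Schwarz inequality, $\phi_y^2/|y|\leq\sum_{y'}\psi_{y'}^2/|y'|$. Telescoping, and using the same inequality again, we get
\[ \sum_{y\in Y_x}\frac{\psi_y^2-\phi_y^2}{|y|}\;\geq\sum_{y\text{ maximal in }Y_x}\frac{\psi_y^2}{|y|}\;\geq\;\frac{m_x^2}{u_x}\;\geq\;\frac{m_x^2}{|x|}+\frac23\cdot\frac{m_x^2}{u_x}\,. \]
Summing over $x$ gives
\[ E_{i+1}-E_i\;\geq\;\frac23\sum_x\frac{m_x^2}{u_x}-2\sum_x\sum_{y\in Y_x}m_y\,|a_y^0-a_x|. \]
The first sum is at least $\mu^2/V_i$. In the second sum, $m_y\leq|y|$. By (\ref{eq:flat}), which holds for the range of $c$ when $c$ starts, each call of generation $e_{i+1}$ contributes at most $N_D^{-3}$ to it. There are at most $N_D$ such calls, so $E_{i+1}-E_i\geq2\mu^2/(3V_i)-2N_D^{-2}$.

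By (\ref{eq:mu}), $2hN_D^{-2}\leq1/(2R)\leq\mu$. Summing over $i$, we obtain $\frac23\mu^2\sum_i1/V_i\leq3\mu$. The lemma follows from $(\sum_iV_i)(\sum_i1/V_i)\geq h^2$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Fix $z$, and consider the calls $c$ of generations $e_0,\ldots,e_{h-1}$ for which $z$ is $t$-good. Their intervals $[\ell(c[z]),\ell(c))$ are pairwise disjoint. Indeed, calls that do not descend from one another have disjoint ranges. If $\tilde c$ descends from $c$ and $c$ has generation $e_i$, then $\tilde c$ equals or descends from a call of generation $e_{i+1}$ whose input contains $z$, and so $\ell(\tilde c)\leq\ell(c[z])$.

Thus, these calls give distinct $t$-pivots containing $z$, all of which are marked at the end. We integrate over $z$ and use (\ref{eq:mu}), Lemma~\ref{lem:good}, and Lemma~\ref{lem:energy}:
\[ R\mu\;\geq\;\sum_{i=0}^{h-1}\Big(V_i-\frac3{N_{e_i}}\Big)\;\geq\;\frac{h^2\mu}5-\frac6{N_0}\;\geq\;\Big(\frac{h^2}5-1\Big)\mu. \]
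Since $R=h^2/6$ and $h\geq6$, this is a contradiction. For the bound in terms of $n$, take $h=\lfloor(\alpha_t(n)-1)/6\rfloor$. If this is less than $6$, the trivial lower bound of $1$ suffices. \qed
\end{proof}

\section{An Asymptotically Optimal Merging Algorithm}
\label{sec:upper}

In this section, we match Theorem~\ref{thm:lower} in general metric spaces.

\begin{theorem}\label{thm:upper}
For every $t\geq1$, there is a deterministic algorithm of merge depth $t$ whose competitive ratio is $O(\alpha_t(n)^2)$ in every metric space. The constant is independent of $t$, and the algorithm need not know $n$.
\end{theorem}

The primal-dual algorithm of \cite{FK} opens a cluster when a dual constraint becomes tight. Our algorithm, $\MS$, opens clusters earlier, at thresholds that vary with time. The thresholds and the merges follow a schedule fixed in advance.

\smallskip\noindent{\bf Schedules.}
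A \emph{schedule} of length $T\leq\infty$ has a threshold $\theta_j\in(0,1]$ for each time $1\leq j<T$, and a laminar family of finite nonempty sets of times, called \emph{bundles}. We let $\theta_0=0$. The \emph{depth} of the schedule is the largest number of bundles containing one time. For a set of times $J$, let $\theta(J)=\min_{j\in J}\theta_j$ and
\[ \price(J)=\min\Big\{\frac{\max J-i}{\theta(J)-\theta_i}\;:\;0\leq i<\min J,\ \theta_i<\theta(J)\Big\}. \]
The \emph{current sets} at time $j$ are the maximal sets among the bundles and singletons contained in $\{1,\ldots,j\}$. The \emph{load} at time $j$ is the sum of their prices.

\smallskip\noindent{\bf The Algorithm.}
$\MS$ uses an infinite schedule. A demand that lies in an open cluster is assigned to it. The other demands are called \emph{heavy}. The $j$-th heavy demand is handled at time $j$, as follows.
\begin{enumerate}
\item Consider the balls $C(p,r)$, with $r\in\{1,2,4,\ldots\}$, that contain at least $\theta_jr$ heavy demands. While one of them meets no previously created \emph{core} of at least its own radius, choose such a ball of largest radius. Make it a core, and open the cluster $C(p,3r)$.
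\item Assign the demand to an open cluster containing it.
\item Process the bundles $J$ with $\max J=j$, from the smallest to the largest. For each, scan the open clusters created at times in $J$ by nonincreasing radius. Keep a cluster if its core is disjoint from the cores kept so far. Otherwise, let it be absorbed by a kept cluster whose core meets its own.
\end{enumerate}
The cores created at one time are disjoint and each contains a heavy demand, so the first operation terminates. A core remains on record after its cluster is absorbed.

\smallskip\noindent{\bf Competitive Analysis.}
Lemma~\ref{lem:load} reduces the analysis to bounding the load, and Lemma~\ref{lem:schedule} constructs schedules of small load.

\begin{lemma}\label{lem:load}
With a schedule of depth at most $t$, $\MS$ is well defined and has merge depth $t$. The number $N$ of heavy demands is at most $2\,\OPT$, and the algorithm's cost is at most $4$ times the load at time $N$.
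\end{lemma}

\begin{proof}
Cores of equal radius are disjoint. So if $C(p',3r')$ is absorbed by $C(p,3r)$, then $r'\leq r/2$, and $p'$ is within distance $r+r'$ of $p$. Hence $C(p',3r')\subseteq C(p,3r)$, and the union of the open clusters never shrinks. A demand moves at most once when a bundle is processed, and stays in a cluster created at a time in that bundle. Thus, the bundles that move it form a chain, and it moves at most $t$ times.

Once a ball of radius $r=2^k$, $k\geq0$, contains $r$ heavy demands, it meets a core of radius at least $r$. So it lies in an open cluster from then on. For $r=1$, this shows that every heavy demand can be assigned. It also shows that such a ball never contains more than $r$ heavy demands. An optimal cluster of cost $\kappa$ lies in such a ball with $r\leq2\kappa$, which gives $N\leq2\,\OPT$.

Let $J$ be a current set, and let $i$ attain its price. The open clusters created at times in $J$ have disjoint cores. Let $C(p,r)$ be one of these cores. At time $i$, it contained at most $\theta_ir$ heavy demands. Otherwise, it would have met a core of radius at least $r$ at that time, and could not have been created later. So it contains at least $(\theta(J)-\theta_i)r$ heavy demands with times in $(i,\max J]$. Therefore, the radii of these cores sum to at most $\price(J)$. Each cluster costs at most $1+3r\leq4r$. \qed
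\end{proof}

\begin{lemma}\label{lem:schedule}
For all integers $t\geq0$ and $x\geq1$, and every power of two $T\leq A_t(x)^2$, there is a schedule of length $T$ and depth at most $t$ whose load never exceeds $512x^2T$.
\end{lemma}

\begin{proof}
We use induction on $t$, and assume that $T\geq2$. For $t=0$, let $T=2^m$, so that $m\leq2x$. We use no bundles. If $2^k$ is the largest power of two dividing $j$, we let $\theta_j=1-k/m$. Taking $i=j-2^k$ shows that $\price(\{j\})\leq m2^k$. These bounds sum to $m^2T/2\leq2x^2T$.

For $t\geq1$, let $y_0=1$ and $y_a=A_{t-1}(y_{a-1})$, so that $y_x=A_t(x)$. Consider the sequence of nine $2$'s followed by $y_1^2,\ldots,y_x^2$. Take its shortest prefix with product at least $T$, and reduce the last term so that the product is $T$. This gives powers of two $m_1,\ldots,m_h\geq2$, with $h\leq x+9\leq10x$. Let $s_i=T/(m_1\cdots m_i)$, and $s_0=T$.

For each $i$, there is a schedule $\mathcal S_i$ of length $m_i$, depth at most $t-1$, and load at most $(T/s_{i-1})\,m_i=T/s_i$. For $i\leq9$, we use a single time with threshold $1$. For $i=9+a$, the induction hypothesis gives load at most $512y_{a-1}^2m_i$, and $512y_{a-1}^2\leq m_1\cdots m_{i-1}=T/s_{i-1}$.

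\emph{Layer} $i$ consists of the times divisible by $s_i$ but not by $s_{i-1}$. For each multiple $p$ of $s_{i-1}$ in $[0,T)$, we place a copy of $\mathcal S_i$ on the times $p+s_i,\ldots,p+(m_i-1)s_i$, and replace each threshold $\theta$ by $(2i-1+\theta)/(2h)$. We also add a bundle consisting of all times of the copy. The depth is at most $t$.

The time $p$ is $0$ or belongs to an earlier layer, so $\theta_p\leq(2i-2)/(2h)$. Hence, the new bundle has price at most $2hs_{i-1}$, and the finished copies of layer $i$ contribute at most $2hT$ to the load. At any time, at most one copy of layer $i$ is started but unfinished. With $p$ in the role of time $0$, its prices are at most $2hs_i$ times those in $\mathcal S_i$. So it also contributes at most $2hT$. The load is at most $4h^2T\leq400x^2T$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:upper}]
For each $k\geq0$, we give time $2^k$ the threshold $1/2$, so its price is at most $2^{k+1}$. On the times strictly between $2^k$ and $2^{k+1}$, we place the schedule of Lemma~\ref{lem:schedule} with $T=2^k$ and $x=\alpha_t(2^k)$, and replace each threshold $\theta$ by $(1+\theta)/2$. This at most doubles its prices. The load at time $N\leq n$ is at most
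\[ \sum_{k:\,2^k\leq N}\big(2+1024\,\alpha_t(n)^2\big)2^k=O(\alpha_t(n)^2N), \]
and Lemma~\ref{lem:load} completes the proof. \qed
\end{proof}

\begin{corollary}
In every metric space, there is a deterministic $O(1)$-competitive merging algorithm that moves each demand at most $\alpha(n)$ times during the first $n$ steps. On the plane, the best deterministic ratio for $n$ demands with merge depth $\alpha(n)-3$ tends to infinity with $n$.
\end{corollary}

\begin{proof}
For the first claim, use $t=\alpha(2^k)$ and $x=3$ in the $k$-th part of the schedule above. For the second, let $t=\alpha(n)-3\geq1$. Then $n>A_{t+2}(3)=A_{t+1}(4)=A_t(A_{t+1}(3))$. So $\alpha_t(n)>A_{t+1}(3)$, which tends to infinity, and Theorem~\ref{thm:lower} applies. \qed
\end{proof}

\section{An Algorithm That Splits Clusters}
\label{sec:split}

Lemma~\ref{lem:marks} relies on the demands of a cluster staying together. We now let the algorithm close a cluster and move its demands to different clusters.

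\begin{theorem}\label{thm:split}
If clusters may be split, there is a deterministic $O(1)$-competitive algorithm for the Euclidean plane that moves each demand at most once.
\end{theorem}

In this section, a \emph{square} $v$ is a half-open dyadic square of side $w(v)\in\{1,2,4,\ldots\}$. Used as a cluster, it costs at most $2w(v)$. A ball of radius $r$ is covered by four squares of side at most $\max\{1,4r\}$. So all demands can be covered by squares of total side at most $16\,\OPT$.

\smallskip\noindent{\bf The Algorithm.}
$\SP$ has \emph{final} clusters, which never close, and temporary clusters, called \emph{shelters}. Each shelter is a square with a \emph{class} $j\geq0$. A new demand that lies in an open shelter \emph{waits} in one of the smallest possible class. Any other demand starts a \emph{flush}, which sends a set $X$ of demands to final clusters.

A flush processes the demands of $X$ one at a time. A square $v$ is \emph{full} if its demands have received total mass $w(v)$ in this flush. A demand receives mass $1$, unless it already lies in a full square. At the end, the maximal full squares open as final clusters and receive the demands of $X$. They contain all of $X$, and their total side equals the mass of the flush.

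The algorithm runs in phases $J=1,2,\ldots$. In phase $J$, let $N=4^J$. A \emph{clock} counts the mass given in the phase. The \emph{grade} of a flush is the least $j\in\{0,\ldots,J\}$ such that the flush advances the clock to or past a new multiple of $N/4^j$. A \emph{$j$-epoch} is a maximal run of consecutive flushes of the phase in which no flush before the last has grade at most $j$. It is \emph{complete} if its last flush has grade at most $j$.

A flush of grade $\gamma$ closes all shelters of class at least $\gamma$. If $\gamma=0$, the phase ends. Otherwise, the flush opens the following shelters.
\begin{enumerate}
\item[(a)] For each $j<\gamma$, it opens with class $j$ the maximal squares $v$ that received mass at least $2^{-j}w(v)$ in this flush.
\item[(b)] For $j=\gamma-1$, it opens with class $j$ the maximal squares $v$ that received mass at least $2^{-j}w(v)$ in the $\gamma$-epoch just completed.
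\end{enumerate}

It remains to define $X$. Initially, $X$ contains only the new demand. After processing a demand, we compute the grade and the shelters that would result if the flush ended now. We then add to $X$ a waiting demand whose shelter would close, or which would lie in a shelter of smaller class than its own. The flush ends when no such demand is left outside $X$. Consequently, between flushes, each waiting demand is in a shelter of the smallest class available to it. Clearly, each demand moves at most once.

\smallskip\noindent{\bf Competitive Analysis.}
The key property is that the masses of a phase, scaled by a constant, form a feasible dual solution.

\begin{lemma}\label{lem:mass}
In one phase, every square $v$ receives mass at most $11w(v)$.
\end{lemma}

\begin{proof}
Let $\gamma_q$ be the grade of flush $q$. Let $k_q$ be the smallest class of an open shelter containing $v$ after flush $q$, if there is one. Note that $k_q<\gamma_q$.

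After a flush of grade $\gamma\geq1$, the flushes of the phase are partitioned into complete $(j+1)$-epochs, for $0\leq j<\gamma$, namely those inside the current $j$-epoch. There are at most three for each $j$, and the class-$j$ shelters opened for them by (b) are still open. So $v$ lies in a shelter whenever its mass in the phase is at least $\sum_{j\geq0}3\cdot2^{-j}w(v)=6w(v)$.

A flush gives $v$ mass at most $w(v)$. So $v$ has mass at most $7w(v)$ after the flush that first brings it to $6w(v)$, and a flush of grade $0$ adds at most $w(v)$. Consider any flush $q$ in between. We claim that $k_q\leq k_{q-1}$, and that the inequality is strict if the flush gives mass to $v$.

If $\gamma_q\leq k_{q-1}$, the claim follows from $k_q<\gamma_q$. Otherwise, the shelter containing $v$ survives, and $k_q\leq k_{q-1}$. Suppose that $v$ receives mass, and let $u$ be the first demand in $v$ added to $X$. Since $v$ lies in a shelter, $u$ was waiting, with some class $i\leq k_{q-1}$. The tentative grade at that moment was at least $\gamma_q>i$. So the shelter of $u$ was not about to close, and (b) offered no class smaller than $i$. Therefore, (a) offered a square $v'\ni u$ of class $j<i$. The square $v'$ had already received mass in this flush and $v$ had not, so $v'\supset v$. The mass in $v'$ only grows, and $j<\gamma_q$. Hence $k_q\leq j<k_{q-1}$, which proves the claim.

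If $k_q\geq1$, then (a), with $j=k_q-1$, shows that flush $q$ gives $v$ mass less than $2^{1-k_q}w(v)$. If $k_q=0$, it gives at most $w(v)$. By the claim, these flushes give at most $3w(v)$ in total. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:split}]
The open shelters of class $j$ come from the current, incomplete $j$-epoch, whose mass is less than $N/4^j$. Each unit of this mass pays for side at most $2^j$ under (a), and at most $2^j$ under (b). So the open shelters have total side at most $\sum_j2^{j+1}N/4^j\leq4N$. The last flush of a phase therefore has mass at most $4N+1$, and the whole phase has mass at most $5N$. Summing over the phases, the algorithm's cost during phase $J$ is $O(4^J)$.

For $J=1$, this is $O(\OPT)$, since $\OPT\geq1$. For $J\geq2$, the previous phase has mass at least $4^{J-1}$, and by Lemma~\ref{lem:mass}, this mass is at most $11\cdot16\,\OPT$. \qed
\end{proof}

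\section{Conclusions and Open Problems}

We have shown that merge depth $t\geq1$ reduces the deterministic competitive ratio of Online Sum-Radii Clustering from $\Theta(\log n)$ to $\Theta(\alpha_t(n)^2)$, both on the plane and in the worst case over all metric spaces.

Our adversary is adaptive, and the main question left open is whether a randomized algorithm of constant merge depth can be $O(1)$-competitive against an oblivious adversary. The same question arises for deterministic merging algorithms with a constant average number of moves per demand. It would also be interesting to extend Theorem~\ref{thm:split} to general metric spaces. Our proof uses the fact that intersecting dyadic squares are nested.

\appendix
\section{Appendix: The Number of Demands in the Lower Bound}

We verify that the parameters of Section~\ref{sec:lower} satisfy $4^H\leq A_t(6h)$. For $d\geq e_0\geq22$, we have
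\begin{equation}\label{eq:size}
N_{d+2}=3^{h(5t+11)^{d+2}}\leq3^{d^{d+3}}\qquad\text{and}\qquad4\cdot3^{d^{d+3}}+d\leq A_0^{(3)}(d).
\end{equation}
We claim that $g_r(d)\leq A_{r-1}^{(4)}(d)$ for all $r\geq1$ and $d\geq e_0$. For $r=1$, this follows from (\ref{eq:size}), since $g_1(d)=d+1+2N_{d+2}$. For $r\geq2$, we use induction, the inequality $d+1\leq A_{r-2}^{(d)}(1)$, and (\ref{eq:size}):
\[ g_r(d)\leq A_{r-2}^{(4N_{d+2})}(d+1)\leq A_{r-1}(4N_{d+2}+d)\leq A_{r-1}^{(4)}(d). \]
Next, $A_0(3)=8$ and $A_t(3)=A_{t-1}(4)>A_{t-1}(3)$, so $A_t(3)\geq t+8$. Hence $A_t(4)\geq2^{t+8}\geq5t+15$, and $A_t(h)\geq A_t(4)+h-4\geq e_0$. Therefore,
\[ D=g_t^{(h)}(e_0)\leq A_{t-1}^{(4h)}(A_t(h))=A_t(5h). \]
Finally, $\Lambda_D\leq N_D^8$ and $\Lambda_k\leq N_D^8\Lambda_{k+1}$ for $k<D$. Since $N_D\leq3^{D^{D+1}}$, we get $H\leq N_D^{8(D+1)}\leq3^{D^{D+3}}$. By (\ref{eq:size}), $2H\leq A_0^{(3)}(D)$, and so
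\[ 4^H\leq A_0^{(4)}(D)\leq A_t(5h+4)\leq A_t(6h). \]

\end{document}
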